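# A Short Proof of the Primal–Dual Step Length Bound for Linear, Convex Quadratically Constrained and Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a single short proof, for the positive orthant, products of ice cream cones and the semidefinite cone, of the step length bound of Adler and Alizadeh. From a point exactly on the central path, the primal–dual Newton direction aimed at zero duality gap admits a feasible step of length $2/(1+\sqrt r)\ge 1/\sqrt r$. Here $r=n$ for $n$ nonnegative variables or $n\times n$ matrices, and $r=2n$ for $n$ ice cream cones. For $r\ge2$ the constant is attained.

## 1 Introduction

The analysis of primal–dual methods in linear programming (LP), as in [KMY89] and [MA89], relies on the fact that diagonal matrices commute. Adler and Alizadeh [AA95] asked how much of it survives in convex quadratically constrained programming (QCQP) and semidefinite programming (SDP). Their main result, Lemmas 3.4 and 3.5 of [AA95], concerns one Newton step from the central path toward zero gap. It says that a step of length $\alpha$ multiplies the duality gap by $1-\alpha$, and that the largest feasible $\alpha$ is at least $1/\sqrt n$. The step bound is proved separately for each cone. SDP requires a Lyapunov equation. QCQP requires a long computation with inverses of arrow matrices, which ends with the weaker bound $1/\sqrt{2n}$.

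Two uniform derivations of $\alpha\ge1/\sqrt r$ are available from later work, whose aim was the analysis of complete algorithms.

- In the barrier approach of Nesterov and Todd [NT98], the Newton equation is written with the Hessian of the barrier. Homogeneity and the relation between primal and dual Hessians show that the squared local norms of the two directions add up to $r$. The Dikin ellipsoid theorem [NN94] then turns a norm bound into feasibility. These tools are collected in [NTu14, Section 1].
- In the Jordan algebra approach [Fay97, SA01, SA03], one constructs an automorphism of the cone that sends the current point to a multiple of the identity. One checks that it respects the Newton equation on the central path, and then repeats the LP argument with eigenvalues. See [MT00] for a scaling analysis specific to QCQP.

Our proof needs no local norms, self-concordance, dual barrier or rescaling of the problem. We restrict the determinant of the cone to the search line and compare the coefficient of $t$ on the two sides of one equation. This shows that the reciprocal roots satisfy $\sum\lambda_i^2=\sum\lambda_i$, and the bound follows at once. The cones enter only through Lemma 2.1, which takes a few lines for each.

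The argument gives $\alpha\ge2/(1+\sqrt r)$. This implies the bounds proved in [AA95]. It also implies the bound $1/\sqrt n$ stated there for QCQP when $n\ge3$, and we show that this statement is false for $n=1,2$. As in [AA95], only a single step from an exactly central point is considered.

The ingredients are classical. Studying a barrier through the real roots of a polynomial along a line is the method of Gårding [Går59] and Güler [Gül97]. The facts in Lemma 2.1 are standard in Jordan algebras [FK94], and equation (5) below is the Hessian equation of the barrier approach in another form. Completing the square is familiar from Mizuno, Todd and Ye [MTY93]. That device also extracts the sharp constant from the two approaches above, so what we offer as new is the short route rather than the constant.

**Notation:**

We write $\langle x,z\rangle$ for $x^Tz$, or for $\operatorname{trace}(XZ)$ in the case of symmetric matrices. Norms, gradients and the adjoint $A^T$ refer to this inner product. Vectors in an ice cream cone have dimension at least two and are written $x=(x_0,\bar x)$. For them we put
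$$Rx=(x_0,-\bar x),\qquad \gamma(x)=x_0^2-\|\bar x\|^2 .$$

## 2 Complementarity in the three cones

Consider the primal and dual problems
$$
\begin{array}{ll}\min&\langle c,x\rangle\\ \text{s.t.}&Ax=b,\quad x\in K\end{array}
\qquad\qquad
\begin{array}{ll}\max&b^Ty\\ \text{s.t.}&A^Ty+z=c,\quad z\in K,\end{array}
\tag{1}
$$
where $A$ has full row rank and $K$ is one of the self-polar cones below, or a product of them. The duality gap of a feasible pair is $\langle x,z\rangle$.

Each cone comes with a commutative bilinear product $\circ$ that expresses complementarity, its unit $u$, a vector $e$, and a polynomial $p$ of degree $r$:

| $K$ | $x\circ z$ | $u$ | $e$ | $p(x)$ | $r$ |
|---|---|---|---|---|---|
| orthant in $\mathbb R^n$ | $(x_iz_i)_i$ | $(1,\dots,1)$ | $u$ | $x_1\cdots x_n$ | $n$ |
| ice cream cone $x_0\ge\lVert\bar x\rVert$ | $(x^Tz,\ x_0\bar z+z_0\bar x)$ | $(1,0,\dots,0)$ | $2u$ | $\gamma(x)$ | $2$ |
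| semidefinite $n\times n$ matrices | $(XZ+ZX)/2$ | $I$ | $u$ | $\det X$ | $n$ |

In a product of cones, $\circ$, $u$ and $e$ are formed block by block, the polynomials are multiplied, and the degrees are added. QCQP is the case of $n$ ice cream cones, so there $r=2n$. In every case $\langle u,x\circ z\rangle=\langle x,z\rangle$, and $p$ is positive in $\operatorname{Int}K$ and zero on the boundary of $K$.

**Lemma 2.1** *Let $x\in\operatorname{Int}K$. Then:*

1. *$x\circ\nabla\ln p(x)=e$.*
2. *The linear map $h\mapsto x\circ h$ is invertible.*
3. *For every $h$ there are real numbers $\lambda_1,\dots,\lambda_r$ such that $p(x-th)=p(x)\prod_{i=1}^r(1-t\lambda_i)$ for all $t$.*

All three statements pass to products, so it is enough to check them for each cone.

### 2.1 The positive orthant

The gradient is $(1/x_i)_i$, the map is $\operatorname{Diag}(x)$, and $\lambda_i=h_i/x_i$.

### 2.2 The ice cream cone

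The gradient is $2Rx/\gamma(x)$, and $x\circ Rx=\gamma(x)u$. For $h\ne0$,
$$\langle h,x\circ h\rangle=x_0\|h\|^2+2h_0\,\bar x^T\bar h\ \ge\ (x_0-\|\bar x\|)\|h\|^2>0 .$$
The quadratic $\lambda\mapsto\gamma(\lambda x-h)$ has leading coefficient $\gamma(x)>0$ and is nonpositive at $\lambda=h_0/x_0$. It therefore equals $\gamma(x)(\lambda-\lambda_1)(\lambda-\lambda_2)$ with $\lambda_1,\lambda_2$ real. Put $\lambda=1/t$ and multiply by $t^2$.

### 2.3 The semidefinite cone

The gradient is $X^{-1}$. For $H\neq0$ we have $\langle H,X\circ H\rangle=\operatorname{trace}(HXH)>0$. The $\lambda_i$ are the eigenvalues of the symmetric matrix $X^{-1/2}HX^{-1/2}$. ∎

## 3 The primal–dual step

### 3.1 The Newton iteration

A feasible triple $(x,y,z)$ is on the *central path* if $x,z\in\operatorname{Int}K$ and $x\circ z=\mu e$ for some $\mu>0$. (In QCQP, using $u$ in place of $e=2u$ only relabels the points of the path.) The Newton direction for the optimality condition $x\circ z=0$ is defined by
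$$
A\Delta x=0,\qquad A^T\Delta y+\Delta z=0,\qquad z\circ\Delta x+x\circ\Delta z=x\circ z .
\tag{2}
$$
This is system (38) of [AA95] with the target parameter set to zero. Write
$$x_t=x-t\Delta x,\qquad y_t=y-t\Delta y,\qquad z_t=z-t\Delta z .$$
These points satisfy the linear constraints of (1) for every $t$. Let $\alpha$ be the largest $t$ for which both $x_t$ and $z_t$ lie in $K$.

**Theorem 3.1** *Let $(x,y,z)$ be on the central path and let $(\Delta x,\Delta y,\Delta z)$ solve (2). Then $\langle x_t,z_t\rangle=(1-t)\langle x,z\rangle$ for all $t$, and*
$$\alpha\ \ge\ \frac{2}{1+\sqrt r}\ \ge\ \frac1{\sqrt r}.$$

**Corollary 3.1** *Under the same assumptions, $\alpha\ge1/\sqrt n$ in LP, in SDP, and in QCQP with $n\ge3$ cones. In these cases the longest step multiplies the gap by at most $1-1/\sqrt n$. In QCQP, $\alpha\ge1/\sqrt{2n}$ for every $n$.*

**Proof:** Put $r=n$ or $r=2n$ in the theorem. The inequality $2/(1+\sqrt{2n})\ge1/\sqrt n$ is equivalent to $n\ge\frac32+\sqrt2\approx2.91$. ∎

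### 3.2 Proof of Theorem 3.1 for all three cones

The first two equations of (2) give
$$\langle\Delta x,\Delta z\rangle=-(A\Delta x)^T\Delta y=0, \tag{3}$$
and the third gives
$$x_t\circ z_t=(1-t)\,x\circ z+t^2\,\Delta x\circ\Delta z. \tag{4}$$
The inner product of (4) with $u$ is the formula for the gap.

For $t$ near zero, $x_t$ is interior. By part 1 of Lemma 2.1 we may then substitute $x\circ z=\mu e=\mu\,x_t\circ\nabla\ln p(x_t)$ in (4), which becomes
$$x_t\circ\big[z_t-(1-t)\mu\nabla\ln p(x_t)\big]=t^2\,\Delta x\circ\Delta z .$$
By part 2, the map $h\mapsto x_t\circ h$ has an inverse, and this inverse is continuous in $t$. Hence
$$z_t=(1-t)\mu\nabla\ln p(x_t)+O(t^2). \tag{5}$$

Take the inner product of (5) with $\Delta x$. By (3), the left side becomes the constant $\langle\Delta x,z\rangle$. For the right side, part 3 gives $p(x_t)=p(x)\prod_i(1-t\lambda_i)$ with real $\lambda_i$, so
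$$\langle\Delta x,\nabla\ln p(x_t)\rangle=-\frac{d}{dt}\ln p(x_t)=\sum_i\frac{\lambda_i}{1-t\lambda_i}=\sum_i\lambda_i+t\sum_i\lambda_i^2+O(t^2).$$
Therefore
$$\langle\Delta x,z\rangle=\mu\sum_i\lambda_i+t\mu\sum_i(\lambda_i^2-\lambda_i)+O(t^2).$$
The coefficient of $t$ must vanish, which is to say
$$\sum_{i=1}^r(2\lambda_i-1)^2=r .$$

So every $\lambda_i$ is at most $(1+\sqrt r)/2$, and $p(x_t)>0$ for $0\le t<2/(1+\sqrt r)$. In this range $x_t$ never meets the boundary of $K$, and so it stays in $K$. Since $K$ is closed, the endpoint is in $K$ too.

We have used only (3), (4) and $x\circ z=\mu e$ with $x,z$ interior. These are symmetric in $x$ and $z$, so the same conclusion holds for $z_t$. ∎

**Remark.** The same calculation shows that (2) has exactly one solution on the central path. For a solution of the homogeneous system, the factor $1-t$ in (4) and (5) is replaced by $1$, and we get $\sum\lambda_i^2=0$. Then $p$ is constant on the whole line $x_t$, so this line lies in $K$. As $K$ contains no line, $\Delta x=0$. By symmetry $\Delta z=0$, and then $\Delta y=0$ because $A$ has full row rank. The square system (2) is therefore nonsingular.

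### 3.3 The worst case

The following example is not needed for the theorem. It shows that the constant, and the restriction $n\ge3$ in Corollary 3.1, cannot be improved.

**Proposition 3.1** *For each LP, QCQP or SDP cone with $r\ge2$, there are a problem (1) and a point on its central path at which $\alpha=2/(1+\sqrt r)$.*

**Proof:** Define $w$ as follows:

- in LP, $w$ is the first coordinate vector;
- in SDP, $w=\operatorname{Diag}(1,0,\dots,0)$;
- in QCQP, $w$ is $(\frac12,\frac12,0,\dots,0)$ in the first block and zero in the others.

In each case $\|u\|^2=r\|w\|^2$. Also, for $s\ge0$, we have $au-sw\in K$ if and only if $a\ge s$. Put
$$\Delta x=\tfrac12(u+\sqrt r\,w),\qquad \Delta z=\tfrac12(u-\sqrt r\,w),\qquad\Delta y=-1 .$$
Then $\langle\Delta x,\Delta z\rangle=0$, $\Delta x+\Delta z=u$ and $\Delta z\ne0$.

Let $A$ be the single row $\langle\Delta z,\cdot\rangle$, and let $b=Au$ and $c=u$. The point $(x,y,z)=(u,0,u)$ is on the central path, and the direction above solves (2). For $t\ge0$, the point
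$$x_t=\Big(1-\frac t2\Big)u-\frac{t\sqrt r}{2}\,w$$
lies in $K$ exactly when $t\le2/(1+\sqrt r)$. Together with Theorem 3.1 this gives equality. ∎

For one ice cream cone this gives $\alpha=2/(1+\sqrt2)<1$, and for two it gives $\alpha=2/3<1/\sqrt2$. Thus the QCQP case of Lemma 3.5 in [AA95], with the constant $1/\sqrt n$ as printed, holds precisely when $n\ge3$.
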